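\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox,hyperref}
\tcbuselibrary{breakable}
\newtcolorbox{shaded}{breakable,colback=gray!8,colframe=gray!8,arc=0pt,left=3pt,right=3pt,top=3pt,bottom=3pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{On Task Vectors and Permutations:\\ Linear Mode Connectivity at Dimension-Free Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaging weights is the simplest way to merge neural networks. Entezari et al.\ conjectured that it succeeds for wide networks trained from unrelated initializations, once their neurons are suitably permuted. Existing proofs for deep networks match neurons one by one and need a width that is at least exponential in the dimension. We prove the conjecture for independently sampled deep ReLU classifiers at a width that does not depend on the input dimension. Fix the depth and the number of outputs, and let the data have margin $\mu$ for the neural tangent kernel. At width $\mathrm{poly}(1/\mu)\log(NT)$, the solutions of $T$ SGD runs on $N$ examples can be permuted so that the training barrier is exactly zero on their whole convex hull. The test barrier is exponentially small in the width. Each permutation is computed from one network alone, and the runs may use different tasks, in which case their average solves all of them. We also prove a converse on every well-separated dataset. Up to width $\exp(N/\mathrm{polylog}\,N)$, any set that contains a permuted copy of half of all solutions contains a pair whose midpoint misclassifies $90\%$ of the data. Typical solutions therefore become mergeable long before the solutions form a single basin.
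\end{abstract}

\section{Introduction}
Large models are often trained many times over, on different tasks or from different seeds. Keeping every copy is expensive, and so is training again on the pooled data. Model merging avoids both costs by combining the weights directly, through averaging \cite{soups} or by adding task vectors \cite{ilharco}.

Why should a linear operation on the weights of a nonlinear model work? Zhou et al.~\cite{zhou} give an answer for models that share their starting point. After one full-batch step, task arithmetic coincides with multitask gradient descent, and after a fixed number of steps the two differ at second order in the learning rate. This expansion does not reach models trained to convergence, stochastic training, or models with no common base.

For the last and hardest case, the main proposal is the conjecture of Entezari et al.~\cite{entezari}: above some width, most SGD solutions can be permuted so that no loss barrier separates any two of them. It underlies a family of merging methods \cite{rebasin,repair,c2m3}. Entezari et al.\ proved it for one hidden layer at initialization, with width about $\varepsilon^{-(2d+4)}$ for barrier $\varepsilon$ in dimension $d$. Ferbach et al.~\cite{ferbach} treated trained two-layer networks, and deep networks with independent neurons at a width given by a tower of exponentials. They also showed that matching neurons accurately requires width exponential in $d$.

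In this paper we remove the dependence on dimension by giving up on matching. We assign each neuron one of a few \emph{types} and sort each layer by type. Sorting leaves the function of every network unchanged. When sorted networks are averaged, however, the cross terms between them add up coherently and increase the margin of every example. This gain exceeds all the interference caused by averaging.

Our contributions are the following.
\begin{itemize}
\item \textbf{Connectivity at dimension-free width:} For deep ReLU classifiers we prove that the convex hull of exponentially many permuted runs has no barrier (Theorem~\ref{thm:main}). This includes the simultaneous form of the conjecture studied by Sharma et al.~\cite{sharma}.
\item \textbf{Long training and different tasks:} The result holds for any optimizer whose task vectors are a small constant fraction of the size of an initial hidden layer. We show that SGD meets this condition for $\exp(\Omega(\sqrt n))$ steps at width $n$ (Proposition~\ref{prop:sgd}).
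\item \textbf{An exponential lower bound for a single basin:} Connecting \emph{every} pair in a set of probability $1/2$ requires width nearly exponential in the sample size (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Permutations as a Source of Margin}
This section fixes the model and states the results. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

\paragraph{Notations.}
Inputs lie in $\mathcal X=\{x\in\R^d:\|x\|_2=1,\ \ip{x}{e_d}=1/\sqrt2\}$. The constant coordinate acts as a bias, and $\ip{x}{x'}\in[0,1]$ on $\mathcal X$. The network has $L\ge2$ hidden layers of width $n$, activation $\sigma(u)=\max(u,0)$, and $K$ outputs:
\[
z^0=x,\qquad z^\ell=\sqrt{2/n}\;\sigma(W^\ell z^{\ell-1}),\qquad f(x;\theta)=Az^L .
\]
A \emph{Gaussian initialization} of $\theta=(W^1,\dots,W^L,A)$ has independent $\mathcal N(0,1)$ entries. A \emph{permutation} $\pi$ reorders the neurons of each hidden layer, so that $f(\cdot\,;\pi\theta)=f(\cdot\,;\theta)$.

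Run $t\in[T]$ starts at $\theta^0_t$ and ends at $\theta_t=\theta_t^0+\tau_t$. We call $\tau_t$ its \emph{task vector} and write $\|\tau_t\|$ for the largest operator norm of its layers. For comparison, an initial $n\times n$ layer has norm about $2\sqrt n$. Given permutations $\pi_t$ and weights $\lambda$ in the simplex $\Delta_T$, set
\[
\theta_\lambda=\sum_t\lambda_t\,\pi_t\theta_t,\qquad s(\lambda)=1-\max_t\lambda_t .
\]

An example is a pair $(x,y)$ with $y\in\{-1,0,1\}^K$. Its \emph{margins} are the numbers $y_qf_q(x;\theta)$ with $y_q\ne0$. In a multiclass task, $y_q=1$ for the true class, $y_q=-1$ for the other classes, and $y_q=0$ for the outputs of other tasks. The loss is any convex, coordinatewise nonincreasing function of the margins that is $2$-Lipschitz in the maximum norm. This covers the logistic, hinge and cross-entropy losses. If $\mathcal L_P$ is the mean loss under a distribution $P$, the \emph{barrier} on the convex hull is
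\[
\mathcal B_P=\max_{\lambda\in\Delta_T}\Big[\mathcal L_P(\theta_\lambda)-\sum_t\lambda_t\mathcal L_P(\theta_t)\Big]\ \ge0 .
\]

Let $\chi_0(u)=1-\arccos(u)/\pi$ and $\chi_1(u)=u\chi_0(u)+\sqrt{1-u^2}/\pi$. The normalized neural tangent kernel \cite{jacot} is $\Theta(\ip{x}{x'})$, where
\[
\Sigma^0(u)=u,\qquad \Sigma^\ell=\chi_1\circ\Sigma^{\ell-1},\qquad
\Theta=\frac1{L+1}\sum_{\ell=0}^L\Sigma^\ell\prod_{j=\ell}^{L-1}\chi_0\circ\Sigma^j .
\]
Let $\mathcal D$ be the set of examples of all tasks. It may be infinite, for instance the support of the test distribution. We say that $\mathcal D$ \emph{has margin} $\mu\in(0,1]$ if, for each output $q$, some function $h_q$ in the unit ball of the reproducing kernel Hilbert space of $\Theta$ satisfies $y_qh_q(x)\ge\mu$ for all $(x,y)\in\mathcal D$ with $y_q\neq0$. Conditions of this kind are the usual ones under which wide networks are known to learn \cite{ji,chen}. Every labeling of $N$ points at pairwise distance at least $\delta$ has margin at least $c^L\,\mathrm{poly}(\delta/N)$, as we check in Appendix~\ref{app:lower}. Finally, put
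\[
\Pi=(2K)^L/\mu,\qquad \kappa=\Pi^{-C_0},
\]
where $C_0$ is a sufficiently large absolute constant. A task vector is \emph{admissible} if $\|\tau\|\le\kappa\sqrt n$.

\begin{shaded}
\begin{theorem}\label{thm:main}
Let $\mathcal D$ have margin $\mu$ and let $n\ge1/\kappa$. There is a randomized rule $Q$, mapping one initialization to a permutation, with the following property. Let $2\le T\le e^{\kappa n}$, let $\theta^0_1,\dots,\theta^0_T$ be independent Gaussian initializations, and let $\pi_t=Q(\theta^0_t)$ be computed with independent coins. Fix $(x,y)\in\mathcal D$. With probability at least $1-e^{-\kappa n}$, simultaneously for all admissible task vectors, all $\lambda\in\Delta_T$ and all $q$ with $y_q\ne0$,
\begin{align}
y_qf_q(x;\theta_\lambda)&\ \ge\ \sum_t\lambda_t\,y_qf_q(x;\theta_t)+\kappa\sqrt n\,s(\lambda),\label{eq:main1}\\
y_qf_q(x;\theta_\lambda)&\ \ge\ \kappa\sqrt n\qquad\text{if } s(\lambda)\ge1/2.\label{eq:main2}
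\end{align}
\end{theorem}
\end{shaded}

Inequality~\eqref{eq:main1} says that the average of the weights has larger margins than the ensemble of the networks. The task vectors may depend arbitrarily on the data and on the initializations. The input dimension appears nowhere.

\begin{shaded}
\begin{corollary}\label{cor:barrier}
In the setting of Theorem~\ref{thm:main}:
\begin{enumerate}[label=(\roman*)]
\item If $P$ is supported on $N$ examples of $\mathcal D$, then with probability at least $1-Ne^{-\kappa n}$ we have $\mathcal B_P=0$ for all admissible task vectors.
\item For any distribution $P$ on $\mathcal D$, we have $\E\sup\mathcal B_P\le C^L\sqrt n\,e^{-\kappa n/2}$, where the supremum is over admissible task vectors.
\item The uniform average of the permuted networks has expected classification error at most $e^{-\kappa n}$ under any distribution on $\mathcal D$, whichever tasks produced the admissible task vectors.
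\end{enumerate}
\end{corollary}
\end{shaded}

\subsection{Networks Trained by SGD}
SGD fits its data long before its task vector stops being admissible. The next statement adapts the perceptron-type analyses of \cite{ji,chen} to our setting.

\begin{shaded}
\begin{proposition}\label{prop:sgd}
Let $n\ge\kappa^{-5}$ and fix $N$ examples of $\mathcal D$. With probability at least $1-Ne^{-\kappa^5n}$ over a Gaussian initialization, the following holds for every sequence of minibatches. SGD on the logistic or cross-entropy loss, with step size $\eta\le1$, has an admissible task vector during its first $\exp(\kappa^2\sqrt n)$ steps. Over these steps, its minibatch error rates sum to at most $2\sqrt n/\eta$.
\end{proposition}
\end{shaded}

Consequently, if $n\ge\kappa^{-5}\log(2NT/\varepsilon)$, then with probability at least $1-\varepsilon$ the convex hull of $T$ permuted SGD runs has zero training barrier. The same permutations work at all of these steps, and the runs may stop at different times.

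\subsection{Proof Sketch}\label{sec:sketch}
We describe the rule $Q$ in full and outline the argument. The complete proofs are in Appendix~\ref{app:proofs}.

Suppose a Gaussian neuron receives a random type that depends on its weights. We write $\E^*$ for expectation in the \emph{ideal experiment}: draw one type, and then draw $k$ independent neurons from the law of a neuron given that type. A subscript $\lambda\in\Delta_k$ denotes their weighted average, as in $w_\lambda=\sum_t\lambda_tw_t$. The first layer needs types that predict the label however many neurons are averaged.

\begin{shaded}
\begin{lemma}\label{lem:types}
Fix an output $q$. There are a randomized map from $w\in\R^d$ to one of at most $(L/\mu)^C$ values $\zeta$, a readout $b(\zeta)\in[-1,1]$, and a number $\mu_2\ge(\mu/L)^C$ independent of $q$, such that the following holds for $w\sim\mathcal N(0,I_d)$.
\begin{enumerate}[label=(\alph*)]
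\item Given any value of $\zeta$, each unit projection of $w$ has subgaussian norm at most $C$.
\item For all $k$, all $\lambda\in\Delta_k$ and all $(x,y)\in\mathcal D$ with $y_q\ne0$,
\[
y_q\,\E^*\big[b(\zeta)\,\sigma(\ip{w_\lambda}{x})\big]\ge\mu_2 .
\]
\end{enumerate}
\end{lemma}
\end{shaded}

The idea is to use rejection sampling to select neurons with law $\mathcal N(0,I-\beta x_px_p^\top)$, for a few \emph{anchor} examples $x_p$. Averaging only rescales this law, so the kernel computed by these neurons survives it.

\paragraph{The rule $Q$.}
Process the layers in the order $\ell=1,\dots,L$. Let $w$ be the incoming weights of a neuron, after the previous layer has been reordered. In layer $L$, let $a_q$ be its weight to output $q$. The neuron draws a uniform \emph{channel} $q\in[K]$ and receives the type $(q,\zeta)$, where
\[
\zeta=\begin{cases}
\text{the value given by Lemma~\ref{lem:types} for output } q, & \ell=1,\\
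\sign\ip{w}{v_q^{\ell-1}}, & 1<\ell<L,\\
\sign\big(a_q+\ip{w}{v_q^{L-1}}\big), & \ell=L.
\end{cases}
\]
The layer is then sorted by type, in a fixed order of the types, with ties broken by the original index.

It remains to define the vectors $v^\ell_q\in\R^n$. Let $P_j$ be the probability that a Gaussian neuron has one of the first $j$ types. Position $i$ has \emph{nominal type} $j$ if $\lfloor nP_{j-1}\rfloor<i\le\lfloor nP_j\rfloor$. Put $b(\zeta)=\zeta$ for $\ell>1$. The vector $\tilde v^\ell_q$ has entry $b(\zeta)/\sqrt n$ at positions of nominal type $(q,\zeta)$, and entry $0$ in the other channels. It has norm at most $1$. Let $v_q^\ell$ be its normalization, or any fixed unit vector if it vanishes. These vectors are deterministic, and hence the same for all networks.

The core of the proof concerns untrained networks and a single $\lambda$.

\begin{shaded}
\begin{proposition}\label{prop:gauss}
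Let $\gamma=\mu_2(2K)^{-L}/3$. Fix $(x,y)\in\mathcal D$, an output with $y_q\ne0$, and $\lambda\in\Delta_k$. Sort $k$ independent Gaussian networks $\theta_t$ by $Q$. With probability at least $1-k\Pi^C\exp(-n/(k^2\Pi^C))$,
\[
y_qf_q(x;\theta_\lambda)-\sum_t\lambda_t\,y_qf_q(x;\theta_t)\ \ge\ \gamma\sqrt n\,s(\lambda).
\]
\end{proposition}
\end{shaded}

\paragraph{Stage 1: Passing the Label through the Layers.}
By Lemma~\ref{lem:types}, the first-layer signal $\ip{v_q^1}{z^1}$ of the merged network has the sign of the label. Each middle layer passes this signal on, because $\sigma(u)-\sigma(-u)=u$. In the last layer, the outgoing and incoming weights of one network are independent, so the signal does not reach its output. Sorting makes the outgoing weights of one network correlated with the incoming weights of \emph{another}. The merged network therefore gains a term proportional to $\sqrt n\,(1-\|\lambda\|_2^2)\ip{v^{L-1}_q}{z^{L-1}}$.

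\paragraph{Stage 2: Uniformity over Weights and Task Vectors.}
Away from the vertices of the simplex, we approximate $\lambda$ by an average of $k$ vertices, with $k$ independent of $T$ and $n$. The gain then absorbs both the approximation error and the task vectors. Near a vertex the gain is small, so we linearize the network and show that the inequality persists for the slope toward every other vertex.

\subsection{Bounding the Width of a Single Basin}
Theorem~\ref{thm:main} handles up to $e^{\kappa n}$ sampled runs. The original wording of the conjecture asks for more, namely one set of high probability in which every pair is connected. The next theorem shows that this requires a far larger width.

\begin{shaded}
\begin{theorem}\label{thm:lower}
Let $K=1$ and let $x_1,\dots,x_N\in\mathcal X$ have arbitrary labels $y_j=\pm1$. Let $\nu>0$ be the least eigenvalue of the matrix $\big(\Sigma^{L-1}(\ip{x_i}{x_j})\big)_{i,j}$, and suppose that
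\[
C^L(N/\nu)^2\log(2N)\ \le\ n\ \le\ \exp\big(c\sqrt\nu\,N/L\big).
\]
Let $\mathcal S$ be a set of networks. Suppose that, with probability at least $1/2$ over a Gaussian $\theta^0$, there are $\pi$ and $\tau$ with $\|\tau\|\le C^{-L}\nu\sqrt n$ and $\pi(\theta^0+\tau)\in\mathcal S$. Then $\mathcal S$ contains two networks whose midpoint has margin at most $-c\nu\sqrt n$ on at least $90\%$ of the examples.

If the inputs are at pairwise distance at least $\delta$, then $\nu\ge c\,2^{-L}(\delta^2/\log 2N)^{5/2}$.
\end{theorem}
\end{shaded}

For fixed $L$ and $\delta$, a single basin thus requires width $\exp(N/\mathrm{polylog}\,N)$. This holds even for data of constant margin, where Theorem~\ref{thm:main} applies at width $O(\log NT)$. The proof, in Appendix~\ref{app:lower}, has three steps.
\begin{enumerate}[label=(\roman*)]
\item There are only $(n!)^L$ permutations, so a neighborhood of $\mathcal S$ has Gaussian measure $e^{-O(Ln\log n)}$.
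\item We resample some preactivations in the last hidden layer. By convexity of $\sigma$, this lowers the margins at the midpoint, except with probability $e^{-c\sqrt\nu nN}$.
\item By Cauchy--Schwarz, the original and the resampled network both lie near $\mathcal S$ with a probability larger than this.
\end{enumerate}

\section{Analysis and Discussion}
We now consider what the two theorems imply for the practice and interpretation of merging.

\subsection{Distance Traveled and Number of Epochs}
Zhou et al.~\cite{zhou} and Ortiz-Jimenez et al.~\cite{ortiz} both find that models merge better when they stay near their starting point. Theorem~\ref{thm:main} gives a sufficient condition of this kind for models with different starting points. It constrains only the size of the task vectors, and it does not require them to resemble gradients.

The allowed size $\kappa\sqrt n$ has the same order in $n$ as the updates in the feature-learning limit \cite{yang}. Multiplying the output by a positive constant only rescales \eqref{eq:main1}. Corollary~\ref{cor:barrier}(i) therefore also holds in that parametrization, as long as the relative movement stays below a small constant.

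\subsection{Connectivity is not Alignment}
A low barrier after permutation is often taken as evidence that two networks have learned the same features. Our results show that this inference can fail when the permutations depend on labels. Inequality~\eqref{eq:main2} holds with $\tau_t=0$, so the average of two sorted \emph{untrained} networks already classifies the data. In particular, the success in Corollary~\ref{cor:barrier}(iii) is due to the permutations and does not show that the experts' knowledge was transferred. Untrained networks are thus a useful control for any merging method that searches over permutations using labels. The result is also consistent with experiments in which barriers fall with width without a matching improvement in the alignment of neurons \cite{brown}.

\subsection{The Dependence on the Margin}
A polynomial dependence on $1/\mu$ is unavoidable in \eqref{eq:main2}. The midpoints of two fixed networks realize at most $(n!)^L$ functions. Suppose that each of the $2^N$ labelings of $N$ points is realized with probability at least $1/2$. Then $(n!)^L\ge2^{N-1}$. For fixed $L$ and separation $\delta$, all these labelings have margin $\mu$ with $\mu^{-2}=N\,\mathrm{polylog}\,N$. Hence $n$ must be at least $\mu^{-2}$, up to logarithmic factors.

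\section{Related work}
\textbf{Mode Connectivity and Model Merging:} Frankle et al.~\cite{frankle} studied linear connectivity between runs with a common start, and Kuditipudi et al.~\cite{kuditipudi} built piecewise linear paths from dropout stability. Methods that align neurons before merging include \cite{singh,rebasin,repair,c2m3}. The closest theorems are those of Entezari et al.~\cite{entezari} and Ferbach et al.~\cite{ferbach}. At exponential width they bound the difference between the merged network and the ensemble on both sides, which also covers regression and needs no margin. Zhan et al.~\cite{zhan} obtain a rate without a curse of dimensionality in a two-layer teacher--student model. Ito et al.~\cite{ito} report that very wide networks merge without permutations once the softmax is recalibrated. To our knowledge, no earlier theorem gives connectivity modulo permutations for trained deep networks at polynomial width.

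\textbf{Task Vectors:} Task arithmetic \cite{ilharco} has been explained through weight disentanglement \cite{ortiz}, through an analysis of one-layer Transformers \cite{li}, and through its relation to multitask gradients \cite{zhou}. These works assume a shared base model, in which case averaging is task arithmetic with coefficient $1/T$.

\textbf{Wide Random Networks:} Lemma~\ref{lem:lin} below is a variant of the near-linearity estimates of Allen-Zhu et al.~\cite{als} and Cao and Gu~\cite{caogu}. We follow their method and include a proof, because we need a relative radius that does not shrink with $n$. The sampling argument is Maurey's \cite{pisier}. It is known that discrete choices can program a random network, by pruning \cite{malach} or by permuting individual weights \cite{cai}. Those operations change the function of the network, whereas ours preserve it.

\section{Limitations and Future Work}
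\paragraph{Limitations:} The results concern fully connected ReLU classifiers with at least two hidden layers and independent Gaussian initializations. They do not cover task arithmetic from a shared pretrained base, or task vectors as large as the initial weights. Inequality~\eqref{eq:main1} is one-sided, so it gives nothing for the squared loss. The rule $Q$ uses $\mathrm{poly}(L/\mu)$ labeled anchors per output, and the test guarantees require the margin on the support of the test distribution. The width is exponential in the depth, and we have not optimized $C_0$. We report no experiments and make no claim about the permutations found by weight matching.

\paragraph{Future Work:} The main open question is whether a rule that uses no labels can reach polynomial width. It would also be useful to find the right exponent of $1/\mu$, to improve the dependence on depth, and to treat residual and attention layers.

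\section{Conclusion}
Independently trained deep ReLU classifiers can be permuted, one at a time, so that their convex hull has no barrier. The width needed is polynomial in the inverse margin, logarithmic in the numbers of examples and runs, and independent of the input dimension. A single basin holding most solutions needs a width nearly exponential in the sample size. Between these two scales merging succeeds, although the solutions do not lie in one convex region of low loss.

\begin{thebibliography}{99}\small
\bibitem{rebasin} S. Ainsworth, J. Hayase, S. Srinivasa. Git Re-Basin: Merging models modulo permutation symmetries. ICLR, 2023.
\bibitem{als} Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
\bibitem{brown} D. Brown, N. Vyas, Y. Bansal. On privileged and convergent bases in neural network representations. arXiv:2307.12941.
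\bibitem{cai} Y. Cai, G. Chen, Z. Qiao. Neural networks trained by weight permutation are universal approximators. arXiv:2407.01033.
\bibitem{caogu} Y. Cao, Q. Gu. Generalization bounds of stochastic gradient descent for wide and deep neural networks. NeurIPS, 2019.
\bibitem{chen} Z. Chen, Y. Cao, D. Zou, Q. Gu. How much over-parameterization is sufficient to learn deep ReLU networks? ICLR, 2021.
\bibitem{c2m3} D. Crisostomi, M. Fumero, D. Baieri, F. Bernard, E. Rodol\`a. $C^2M^3$: Cycle-consistent multi-model merging. NeurIPS, 2024.
\bibitem{daniely} A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. NeurIPS, 2016.
\bibitem{entezari} R. Entezari, H. Sedghi, O. Saukh, B. Neyshabur. The role of permutation invariance in linear mode connectivity of neural networks. ICLR, 2022.
\bibitem{ferbach} D. Ferbach, B. Goujaud, G. Gidel, A. Dieuleveut. Proving linear mode connectivity of neural networks via optimal transport. AISTATS, 2024.
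\bibitem{frankle} J. Frankle, G. K. Dziugaite, D. Roy, M. Carbin. Linear mode connectivity and the lottery ticket hypothesis. ICML, 2020.
\bibitem{ilharco} G. Ilharco et al. Editing models with task arithmetic. ICLR, 2023.
\bibitem{ito} A. Ito et al. Do we really need permutations? Impact of model width on linear mode connectivity. arXiv:2510.08023.
\bibitem{jacot} A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. NeurIPS, 2018.
\bibitem{ji} Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.
\bibitem{repair} K. Jordan, H. Sedghi, O. Saukh, R. Entezari, B. Neyshabur. REPAIR: Renormalizing permuted activations for interpolation repair. ICLR, 2023.
\bibitem{li} H. Li et al. When is task vector provably effective for model editing? A generalization analysis of nonlinear Transformers. ICLR, 2025.
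\bibitem{malach} E. Malach, G. Yehudai, S. Shalev-Shwartz, O. Shamir. Proving the lottery ticket hypothesis: Pruning is all you need. ICML, 2020.
\bibitem{ortiz} G. Ortiz-Jimenez, A. Favero, P. Frossard. Task arithmetic in the tangent space: Improved editing of pre-trained models. NeurIPS, 2023.
\bibitem{pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. S\'eminaire d'Analyse Fonctionnelle, 1980--1981.
\bibitem{sharma} E. Sharma, D. Kwok, T. Denton, D. Roy, D. Rolnick, G. K. Dziugaite. Simultaneous linear connectivity of neural networks modulo permutation. arXiv:2404.06498.
\bibitem{singh} S. P. Singh, M. Jaggi. Model fusion via optimal transport. NeurIPS, 2020.
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{soups} M. Wortsman et al. Model soups: Averaging weights of multiple fine-tuned models improves accuracy without increasing inference time. ICML, 2022.
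\bibitem{yang} G. Yang, E. Hu. Tensor Programs IV: Feature learning in infinite-width neural networks. ICML, 2021.
\bibitem{zhan} K. Zhan, P. Li, L. Wu. Analyzing the role of permutation invariance in linear mode connectivity. AISTATS, 2025.
\bibitem{zhou} L. Zhou, D. Solombrino, D. Crisostomi, M. S. Bucarelli, G. A. D'Inverno, F. Silvestri, E. Rodol\`a. On task vectors and gradients. arXiv:2508.16082.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}
We use the Hoeffding and Chernoff bounds and the following standard facts; see \cite{vershynin} for background. Here $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ are the subgaussian and subexponential norms, which satisfy $\|XY\|_{\psi_1}\le\|X\|_{\psi_2}\|Y\|_{\psi_2}$.
\begin{itemize}
\item \emph{Bernstein.} The mean of $n$ independent variables of $\psi_1$ norm at most $B$ is within $\varepsilon B$ of its expectation, except with probability $2e^{-c\varepsilon^2n}$, for $\varepsilon\le1$.
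\item \emph{Gaussian concentration.} A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2}$. A Gaussian $n\times n$ matrix has expected operator norm at most $2\sqrt n$.
\item \emph{Maurey.} The mean of $k$ independent draws from a distribution on the unit ball of a Hilbert space is at expected distance at most $k^{-1/2}$ from its expectation.
\end{itemize}
A positive quantity is \emph{polynomial} if it lies between $\Pi^{-C}$ and $\Pi^C$, with $C$ independent of $C_0$. Note that $C^L$, $K$ and $\mu$ are polynomial.

Fix an example $(x,y)$ and an output with $y_q\ne0$. Write $a$ for row $q$ of $A$, and set
\[
\phi(\theta)=\frac{y_qf_q(x;\theta)}{\sqrt n},\qquad
\|\theta\|_x=\frac1{\sqrt n}\max\Big\{\|W^1x\|_2,\ \max_{\ell\ge2}\|W^\ell\|_{\rm op},\ \|a\|_2\Big\}.
\]
This seminorm is invariant under permutations, and $\|\tau\|_x\le\|\tau\|/\sqrt n$. A Gaussian network has $\|\theta\|_x\le3$, except with probability $(L+1)e^{-n/2}$.

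Suppose $\|\theta\|_x,\|\theta'\|_x\le4$. Then $\|z^\ell\|_2\le6^\ell$ and
\[
\|z'^\ell-z^\ell\|_2\le6\|z'^{\ell-1}-z^{\ell-1}\|_2+\sqrt{2/n}\,\|(W'^\ell-W^\ell)z^{\ell-1}\|_2 .
\]
By induction,
\begin{equation}\label{eq:lip}
\max_\ell\|z'^\ell-z^\ell\|_2+|\phi(\theta')-\phi(\theta)|
\le\frac{C^L}{\sqrt n}\Big(\|a'-a\|_2+\sum_\ell\|(W'^\ell-W^\ell)z^{\ell-1}\|_2\Big)
\le C^L\|\theta'-\theta\|_x .
\end{equation}
The bounds for $z^\ell$ involve only the first $\ell$ layers.

\subsection{Proof of Lemma~\ref{lem:types}}
We write $y$ for $y_q$ and consider only examples with $y\ne0$.

\paragraph{Step 1: A low degree carries the margin.}
We have $\chi_0(u)=\frac12+\arcsin(u)/\pi$, $\chi_1'=\chi_0$ and $\chi_1(0)=1/\pi$. Hence $\Theta(u)=\sum_j\omega_ju^j$ with $\omega_j\ge0$ and $\sum_j\omega_j=1$. On $[0,1]$ we have $\chi_1(u)\ge u$ and $\chi_0(u)\ge1-\frac12\sqrt{1-u}$, so
\[
\Theta(u)\ge u\big(1-\tfrac12\sqrt{1-u}\big)^L\ge1-L\sqrt{1-u}.
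\]
Let $H=\lceil64L^2/\mu^4\rceil$. At $u=1-1/H$ we have $1-u^j\ge\frac12$ for $j\ge H$. Therefore $\sum_{j\ge H}\omega_j\le2L/\sqrt H\le\mu^2/4$.

Take finitely many examples with probability weights $p_i$, and put
\[
E_j=\sum_{i,i'}p_ip_{i'}y_iy_{i'}\ip{x_i}{x_{i'}}^j\in[0,1].
\]
The margin condition and Cauchy--Schwarz give $\sum_j\omega_jE_j\ge\mu^2$. So $E_j\ge3\mu^2/4$ for some $j<H$. The kernel $\ip{x}{x'}-\frac12$ is positive semidefinite on $\mathcal X$, and the Schur product theorem gives $E_{j+1}\ge E_j/2$. Hence $E_{2i}\ge3\mu^2/16$ for some $1\le i\le H$.

\paragraph{Step 2: Anchors.}
Let $\rho=(2H)^{-1/2}$, $\beta=1-\rho^2$, and
\[
\mathsf k(u)=1-\sqrt{1-\beta u^2}=\sum_{i\ge1}\binom{2i}{i}\frac{\beta^i}{(2i-1)4^i}\,u^{2i}.
\]
For $i\le H$ the coefficient of $u^{2i}$ is at least $1/(8H^{3/2})$. Let $\varphi$ be a feature map of $\mathsf k(\ip{x}{x'})$, so that $\|\varphi(x)\|\le1$. By Step~1, every convex combination of the vectors $y\varphi(x)$ has squared norm at least $2\mu_1$, where $\mu_1=\mu^2/(100H^{3/2})$.

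The point $v^*$ of least norm in their closed convex hull satisfies $\ip{v^*}{y\varphi(x)}\ge\|v^*\|^2\ge2\mu_1$ for every example. By Maurey's bound, $v^*$ is within $\mu_1$ of an average of $m=\lceil4/\mu_1^2\rceil$ of these vectors. This gives anchors $(x_p,y_p)$ such that, for every example,
\[
yF(x)\ge\mu_1,\qquad F(x)=\frac1m\sum_{p=1}^my_p\,\mathsf k(\ip{x_p}{x}).
\]

On $[0,1]$ the function $\mathsf k$ is convex, increasing and $(1/\rho)$-Lipschitz, with $\mathsf k(0)=0$. Let $M=\lceil2/(\rho\mu_1)\rceil$. The linear interpolant of $\mathsf k$ on the grid of step $1/M$ has the form
\[
\hat{\mathsf k}(u)=\sum_{j=0}^{M-1}\alpha_j\,\sigma(u-j/M),\qquad\alpha_j\ge0,\qquad\sum_j\alpha_j\le1/\rho,
\]
and it is within $\mu_1/2$ of $\mathsf k$. Define $\hat F$ like $F$, with $\hat{\mathsf k}$ in place of $\mathsf k$. Then $y\hat F(x)\ge\mu_1/2$. Put $\hat x_{pj}=x_p-\sqrt2\,(j/M)\,e_d$. We have $0<\|\hat x_{pj}\|_2\le1$ and $\ip{\hat x_{pj}}{x}=\ip{x_p}{x}-j/M$ on $\mathcal X$.

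\paragraph{Step 3: Types.}
Draw $p\in[m]$, $j\in\{0,\dots,M-1\}$ and $o\in\{0,1,2\}$ uniformly and independently. Accept $w$ with the probability in the table. Set $\zeta=(p,j,o)$ if it is accepted. Otherwise set $\zeta=*$, with $b(*)=0$.
\[
\begin{array}{c|c|c|c|c}
o&\text{acceptance probability}&\text{its mean}&\text{law of } w\text{ given }\zeta&b(\zeta)\\\hline
0&\rho&\rho&\mathcal N(0,I)&y_p\\
1&\exp\big(-\beta\ip{w}{x_p}^2/2\rho^2\big)&\rho&\mathcal N(0,I-\beta x_px_p^\top)&-y_p\\
2&\mathbf 1\{\ip{w}{\hat x_{pj}}>0\}&1/2&\text{Gaussian on a half-space}&y_p\,\rho\,\alpha_j\|\hat x_{pj}\|_2
\end{array}
\]
There are $3mM+1\le(L/\mu)^C$ values. The value $*$ has probability at least $1/2$. So each conditional law is either a centered Gaussian with covariance at most $I$, or has density at most $2$ with respect to $\mathcal N(0,I)$. This proves (a).

For (b), note that $\ip{w_\lambda}{x}$ is a centered Gaussian when $o\in\{0,1\}$. Its variance is $\|\lambda\|_2^2$ for $o=0$ and $\|\lambda\|_2^2(1-\beta\ip{x_p}{x}^2)$ for $o=1$. Together these types contribute
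\[
\frac{\rho\|\lambda\|_2}{3\sqrt{2\pi}}\,yF(x)\ \ge\ \frac{\rho\mu_1\|\lambda\|_2}{8}.
\]
For $o=2$, the variable $\ip{w_\lambda}{x}$ has mean $\sqrt{2/\pi}\,\ip{\hat x_{pj}}{x}/\|\hat x_{pj}\|_2$ and variance at most $\|\lambda\|_2^2$. Replacing it by its mean changes the expectation of $\sigma$ by at most $\|\lambda\|_2$. These types therefore contribute at least
\[
\frac{\rho}{6M}\sqrt{\frac2\pi}\;y\hat F(x)-\frac{\|\lambda\|_2}{6M}\ \ge\ \frac{\rho\mu_1}{16M}-\frac{\rho\mu_1\|\lambda\|_2}{12}.
\]
The sum of the two contributions is at least $\mu_2:=\rho\mu_1/(16M)\ge(\mu/L)^C$. \qed

\subsection{Proofs of Proposition~\ref{prop:gauss} and Theorem~\ref{thm:main}}
We first compare a sorted layer with the ideal experiment. Let $J$ bound the number of types in a layer; it is polynomial. Let $\mathcal F_\ell$ be generated by the weights $W^1,\dots,W^\ell$ and the coins of the first $\ell$ layers of all $k$ networks.

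\begin{lemma}\label{lem:avg}
Condition on $\mathcal F_{\ell-1}$. Let $\Psi$ be a function of a type and of $k$ neurons. Suppose that $\|\Psi\|_{\psi_1}\le B$ whenever its type argument is fixed and the neurons are independent, each with the conditional law of an arbitrary type. Let $\Psi_i$ be its value at the nominal type of position $i$ and the $k$ neurons sorted into that position of layer $\ell$. Then, for $\varepsilon\in(0,1]$,
\[
\Big|\frac1n\sum_i\Psi_i-\E^*\Psi\Big|\le CB\varepsilon,
\]
except with probability $CkJ\exp(-c\varepsilon^2n/(kJ)^2)$.
\end{lemma}

\begin{proof}
We may assume $\varepsilon n\ge kJ$, since otherwise the probability bound is trivial. The permutations of the previous layer are $\mathcal F_{\ell-1}$-measurable. So the $kn$ unsorted neurons are independent standard Gaussian vectors, and their types are independent and identically distributed.

By Hoeffding's inequality, all $kJ$ cumulative type counts are within $\varepsilon n/(kJ)$ of their means $nP_j$, except with probability $2kJ\exp(-2\varepsilon^2n/(kJ)^2)$. Call a position \emph{bad} if some network puts there a neuron that is not of the nominal type. A bad position lies between one of the cumulative counts and the corresponding $\lfloor nP_j\rfloor$. Hence at most $\varepsilon n+kJ\le2\varepsilon n$ positions are bad.

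Now condition on all the types. This determines the sorting, and the neurons remain independent, each with the conditional law of its type. By Bernstein's inequality, the average of the $\Psi_i$ is within $\varepsilon B$ of its conditional mean, except with probability $2e^{-c\varepsilon^2n}$. At a position that is not bad, the mean of $\Psi_i$ is the ideal mean given the nominal type. The frequency of each nominal type is within $1/n$ of its probability. So the conditional mean differs from $\E^*\Psi$ by at most $CB(2\varepsilon+J/n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Let $z^\ell_\lambda$ and $z^\ell_t$ be the activations of the merged network and of the sorted network $t$. We apply Lemma~\ref{lem:avg} once per layer, with $\varepsilon=\gamma/C_1^L$ for a large absolute constant $C_1$. At layer $\ell$ we work on the $\mathcal F_{\ell-1}$-measurable event that the lower layers of all $k$ networks obey the bounds in $\|\theta_t\|_x\le3$.

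Under every type, unit projections of a neuron have $\psi_2$ norm at most $C$. For $\ell=1$ this is Lemma~\ref{lem:types}(a). For $\ell>1$ it holds because the conditional law is a Gaussian restricted to a half-space. By the triangle inequality the same bound holds for convex combinations.

\emph{Hidden signal.} We claim that
\begin{equation}\label{eq:signal}
y_q\ip{v^\ell_q}{z^\ell_\lambda}\ge\mu_2(2K)^{-\ell}\qquad(1\le\ell<L).
\end{equation}
Since $\|\tilde v_q^\ell\|_2\le1$, it suffices to prove this with $\tilde v^\ell_q$. For a type $(q',\zeta)$, take
\[
\Psi=\mathbf 1\{q'=q\}\,b(\zeta)\,\sigma(\ip{w_\lambda}{z_\lambda^{\ell-1}}).
\]
Then $\ip{\tilde v^\ell_q}{z^\ell_\lambda}=\frac{\sqrt2}n\sum_i\Psi_i$ and $\|\Psi\|_{\psi_1}\le C^L$. For $\ell=1$, Lemma~\ref{lem:types}(b) gives $y_q\E^*\Psi\ge\mu_2/K$, and the claim follows.

For $1<\ell<L$, negating $\zeta$ and all $k$ neurons preserves the ideal law. Also $\E[w\mid q,\zeta]=\zeta\sqrt{2/\pi}\,v^{\ell-1}_q$. Using $\sigma(u)-\sigma(-u)=u$, we get
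\[
\sqrt2\,\E^*\Psi=\frac{\sqrt2}{2K}\,\E^*\big[\zeta\ip{w_\lambda}{z^{\ell-1}_\lambda}\mid q'=q\big]
=\frac{\ip{v_q^{\ell-1}}{z_\lambda^{\ell-1}}}{\sqrt\pi\,K}.
\]
Since $1/\sqrt\pi>1/2$ and the error is at most $C^L\varepsilon$, claim \eqref{eq:signal} follows by induction.

\emph{Last layer.} Write $z_\lambda,z_t,v$ for $z^{L-1}_\lambda,z_t^{L-1},v_q^{L-1}$, and $s=s(\lambda)$. Let $a_t$ be the weight from the neuron of network $t$ to output $q$. Take
\[
\Psi=a_\lambda\,\sigma(\ip{w_\lambda}{z_\lambda})-\sum_t\lambda_t\,a_t\,\sigma(\ip{w_t}{z_t}).
\]
The quantity to be bounded is $y_q\sqrt{2n}\cdot\frac1n\sum_i\Psi_i$.

Let $t_*$ maximize $\lambda_t$. Then $a_\lambda-a_{t_*}$ and the unit projections of $w_\lambda-w_{t_*}$ have $\psi_2$ norm at most $Cs$. By \eqref{eq:lip}, $\|z_\lambda-z_{t_*}\|_2\le C^Ls$. So each of the two terms of $\Psi$ differs from $a_{t_*}\sigma(\ip{w_{t_*}}{z_{t_*}})$ by at most $C^Ls$ in $\psi_1$ norm. Hence $\|\Psi\|_{\psi_1}\le C^Ls$.

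In the ideal experiment each single neuron is standard Gaussian, so the second term of $\Psi$ has mean zero. In a channel $q'\ne q$ the first term also has mean zero, because the $a_t$ are centered and independent of the $w_t$. In channel $q$ we have $\E[a_t\mid\zeta]=\zeta/\sqrt\pi$ and $\E[w_t\mid\zeta]=\zeta v/\sqrt\pi$. Thus $a_tw_{t'}$ has mean $v/\pi$ for $t\ne t'$ and mean zero for $t=t'$. Negating all neurons as before, we obtain
\[
\E^*\Psi=\frac1{2K}\,\E^*\big[a_\lambda\ip{w_\lambda}{z_\lambda}\mid q'=q\big]=\frac{1-\|\lambda\|_2^2}{2\pi K}\ip{v}{z_\lambda}.
\]
Now $1-\|\lambda\|_2^2\ge s$, so \eqref{eq:signal} gives $y_q\E^*\Psi\ge3\gamma s/\pi$. By Lemma~\ref{lem:avg}, the quantity of interest is at least $\sqrt{2n}\,(3\gamma/\pi-C^L\varepsilon)s\ge\gamma\sqrt n\,s$. Adding the failure probabilities of the $L$ layers and of the norm bounds completes the proof.
\end{proof}

The second ingredient controls the network near a vertex.

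\begin{lemma}\label{lem:lin}
Let $r\in(0,1]$ and let $\theta^0$ be Gaussian. Except with probability $CL\exp(-cr^{4/3}n)$, there is a linear functional $\Lambda$ with $|\Lambda(\cdot)|\le C^L\|\cdot\|_x$ such that
\[
|\phi(\theta')-\phi(\theta)-\Lambda(\theta'-\theta)|\le C^Lr^{1/6}\|\theta'-\theta\|_x
\]
whenever $\|\theta-\theta^0\|_x\le r$ and $\|\theta'-\theta^0\|_x\le r$. For such $\theta$, the gradient computed by backpropagation also satisfies $|\ip{\nabla\phi(\theta)}{\Delta}-\Lambda(\Delta)|\le C^Lr^{1/6}\|\Delta\|_x$ for all $\Delta$.
\end{lemma}

\begin{proof}
Write $h^\ell=W^\ell z^{\ell-1}$ and mark quantities at $\theta^0$ with a subscript $0$. Define
\[
D^\ell=\mathrm{diag}(\mathbf 1\{h^\ell_0>0\}),\qquad g^L=a_0,\qquad g^{\ell-1}=\sqrt{2/n}\,(W_0^\ell)^\top D^\ell g^\ell\quad(\ell\ge2).
\]
We may assume $\|\theta^0\|_x\le3$, so that $\|g^\ell\|_2\le C^L\sqrt n$. We need two further events.

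First, Bernstein's inequality gives $\|z_0^\ell\|_2\ge\frac12\|z_0^{\ell-1}\|_2$, except with probability $2e^{-cn}$ per layer. Given the lower layers, the entries of $h_0^\ell$ are then independent centered Gaussians of standard deviation at least $2^{-L}$. By Hoeffding's inequality, at most $(2^L+1)r^{2/3}n$ of them have absolute value at most $r^{2/3}$, except with probability $e^{-2r^{4/3}n}$.

By \eqref{eq:lip}, both $h^\ell$ and $h'^\ell$ are within $C^Lr\sqrt n$ of $h_0^\ell$. So at most $C^Lr^{2/3}n$ of their entries move by more than $r^{2/3}$. The three vectors therefore have the same signs outside a set $S_\ell$ of size at most $n'=C^Lr^{2/3}n$.

Second, given all hidden layers, $g^\ell$ is the image of the Gaussian vector $a_0$ under a linear map of norm at most $C^L$. Thus $\max_{|S|\le n'}\|g^\ell_S\|_2$ is $C^L$-Lipschitz in $a_0$. Its mean is at most $(n')^{1/4}\,\E\|g^\ell\|_4\le C^Lr^{1/6}\sqrt n$. By Gaussian concentration it is at most $C^Lr^{1/6}\sqrt n$, except with probability $e^{-r^{1/3}n/2}$.

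Let $\Delta$ denote differences between $\theta'$ and $\theta$, and put $\varrho=\|\theta'-\theta\|_x$. We have
\[
\Delta h^\ell=W'^\ell\Delta z^{\ell-1}+\Delta W^\ell z^{\ell-1},\qquad\Delta z^\ell=\sqrt{2/n}\,\tilde D^\ell\Delta h^\ell,
\]
where $\Delta z^0=0$, and $\tilde D^\ell$ is diagonal, has entries in $[0,1]$, and agrees with $D^\ell$ outside $S_\ell$. Also $\|\Delta z^\ell\|_2\le C^L\varrho$ and $\|\Delta h^\ell\|_2\le C^L\varrho\sqrt n$.

In $\ip{g^\ell}{\Delta z^\ell}$, replacing $\tilde D^\ell$ by $D^\ell$ costs at most $C^Lr^{1/6}\varrho\sqrt n$. Replacing $W'^\ell$ and $z^{\ell-1}$ by their initial values costs at most $C^Lr\varrho\sqrt n$. Up to these errors,
\[
\ip{g^\ell}{\Delta z^\ell}=\ip{g^{\ell-1}}{\Delta z^{\ell-1}}+\sqrt{2/n}\,\ip{D^\ell g^\ell}{\Delta W^\ell z_0^{\ell-1}},
\]
with the first term on the right absent for $\ell=1$. Similarly, $\Delta f_q=\ip{g^L}{\Delta z^L}+\ip{\Delta a}{z_0^L}$ up to $C^Lr\varrho\sqrt n$. Summing over the layers proves the first claim, with
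\[
\Lambda(\Delta\theta)=\frac{y_q}{\sqrt n}\Big(\ip{\Delta a}{z^L_0}+\sqrt{2/n}\sum_\ell\ip{D^\ell g^\ell}{\Delta W^\ell z_0^{\ell-1}}\Big).
\]
The directional derivatives computed by backpropagation obey the same recursions, with $W'=W$ and with $\tilde D^\ell$ equal to the gates at $\theta$. This holds for any convention $\sigma'(0)\in[0,1]$, and it proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bar\theta_t=\pi_t\theta_t^0$. To lighten the notation, write $\theta_t$ for $\pi_t\theta_t$, so that $\|\theta_t-\bar\theta_t\|_x\le\kappa$. Put
\[
\Gamma(\lambda)=\phi(\theta_\lambda)-\sum_t\lambda_t\phi(\theta_t),
\]
and define $\bar\Gamma$ in the same way from the $\bar\theta_t$.

Let $B=C^L\ge1$ be large enough for all uses of \eqref{eq:lip} and Lemma~\ref{lem:lin} below. Choose a polynomial $s_0\le1/7$, equal to the reciprocal of an integer, such that $\xi:=B(7s_0)^{1/6}\le\gamma/56$. Choose a polynomial integer $k$, divisible by $1/s_0$, such that $2B/\sqrt k\le\gamma s_0/4$. For large $C_0$ we have $\kappa\le\gamma s_0/(16B)$. Consider two events.
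\begin{enumerate}[label=(E\arabic*)]
\item For every $t$, we have $\|\bar\theta_t\|_x\le3$ and $|\phi(\bar\theta_t)|\le\gamma/16$, and Lemma~\ref{lem:lin} holds at $\bar\theta_t$ with $r=7s_0$.
\item $\bar\Gamma(\lambda)\ge\gamma s(\lambda)$ for every $\lambda\in\Delta_T$ whose entries are multiples of $1/k$.
\end{enumerate}
The properties in (E1) are invariant under permutations, so they can be checked for $\theta^0_t$. Given the hidden layers, $\phi(\theta^0_t)$ is a centered Gaussian with variance $\|z^L\|_2^2/n$. In (E2) there are at most $T^k$ points, each involving at most $k$ networks, and Proposition~\ref{prop:gauss} applies to each. A union bound, also over $q$, gives total failure probability at most $\Pi^CT^k\exp(-n/\Pi^C)$. Since $T\le e^{\kappa n}$ and $\kappa n\ge1$, this is at most $e^{-\kappa n}$ for large $C_0$.

Assume (E1) and (E2). We show that $\Gamma(\lambda)\ge\gamma s/2$ for all $\lambda$, where $s=s(\lambda)$.

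\emph{Case $s\ge s_0$.} Let $\hat\lambda$ be the empirical distribution of $k$ independent indices drawn from $\lambda$. By Maurey's bound, $\E\,s(\hat\lambda)\ge s-k^{-1/2}$. Apply the first inequality in \eqref{eq:lip} with $\theta=\bar\theta_\lambda$ and $\theta'=\bar\theta_{\hat\lambda}$. The vectors $z^{\ell-1}$ there do not depend on $\hat\lambda$, so Maurey's bound applies to each term and gives $\E|\phi(\bar\theta_{\hat\lambda})-\phi(\bar\theta_\lambda)|\le B/\sqrt k$. Taking expectations in (E2), we get $\bar\Gamma(\lambda)\ge\gamma s-2B/\sqrt k$. By \eqref{eq:lip} again,
\[
\Gamma(\lambda)\ge\gamma s-2B/\sqrt k-2B\kappa\ge\gamma s/2 .
\]

\emph{Case $s<s_0$.} Let $t$ maximize $\lambda_t$, and let $\Lambda$ be the functional of Lemma~\ref{lem:lin} at $\bar\theta_t$. For $t'\ne t$, apply (E2) with weight $1-s_0$ on $t$ and weight $s_0$ on $t'$. Linearizing and dividing by $s_0$ gives
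\[
\Lambda(\bar\theta_{t'}-\bar\theta_t)-\big(\phi(\bar\theta_{t'})-\phi(\bar\theta_t)\big)\ge\gamma-6\xi .
\]
Removing the bars changes the left side by at most $4B\kappa$. Both $\theta_t$ and $\theta_\lambda$ are within $6s_0+\kappa\le r$ of $\bar\theta_t$, and $\|\theta_\lambda-\theta_t\|_x\le8s$. Linearizing once more,
\[
\Gamma(\lambda)\ge\sum_{t'\ne t}\lambda_{t'}\Big[\Lambda(\theta_{t'}-\theta_t)-\big(\phi(\theta_{t'})-\phi(\theta_t)\big)\Big]-8\xi s
\ge(\gamma-14\xi-4B\kappa)s\ge\gamma s/2 .
\]

This proves \eqref{eq:main1}. Finally, $|\phi(\theta_t)|\le\gamma/16+B\kappa\le\gamma/8$ for all $t$. If $s\ge1/2$, then $\phi(\theta_\lambda)\ge\gamma/4-\gamma/8\ge\kappa$, which is \eqref{eq:main2}.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor:barrier} and Proposition~\ref{prop:sgd}}
\begin{proof}[Proof of Corollary~\ref{cor:barrier}]
Suppose \eqref{eq:main1} holds at an example. By monotonicity and convexity, the loss of $\theta_\lambda$ there is at most the $\lambda$-average of the losses of the $\theta_t$. A union bound gives (i). Part (iii) follows from \eqref{eq:main2} and Fubini's theorem.

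For (ii), fix an example and let $Z$ be the maximum of $\|\theta^0_t\|_x$ over runs and outputs. All outputs of the networks concerned are at most $2^{L/2}\sqrt n\,(1+Z)^{L+1}$ in absolute value. The excess loss is at most four times this quantity, and it is nonpositive outside an event of probability $e^{-\kappa n}$. For $u\ge0$,
\[
\Pr(Z>3+u)\le T(L+K)e^{-n(1+u)^2/2}\le e^{-nu}.
\]
Since $n\ge L+1$, it follows that $\E(1+Z)^{2L+2}\le C^L$. Apply Cauchy--Schwarz and integrate over $P$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sgd}]
Let $B=C^L$ be large. Choose a polynomial $r$ such that $\xi=Br^{1/6}$ satisfies $4\xi B\le\gamma^2/(2K)$. For large $C_0$ we have $\kappa\le r$ and $B\kappa\le\gamma$.

Run the induction for \eqref{eq:signal} with $k=1$, treating layer $L$ as one more middle layer, and then undo the sorting. This gives unit vectors $v_q$, not depending on the example, with $y_q\ip{v_q}{z^L_0(x)}\ge3\gamma$ with high probability. Except with probability $Ne^{-\kappa^5n}$, the following hold for all $N$ examples and all their labeled outputs: this inequality, Lemma~\ref{lem:lin}, $\|\theta^0\|_x\le3$, and $|f_q(x;\theta^0)|\le\kappa^2\sqrt n$.

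Write $\|\cdot\|_2$ for the Euclidean norm on parameters. At $\theta=\theta^0+\tau$ with $\|\tau\|_2\le\kappa\sqrt n$, we then have
\[
y_q\ip{v_q}{z^L}\ge\gamma,\qquad\|\nabla f_q\|_2\le B,\qquad
y_q\ip{\nabla f_q}{\tau}\le y_qf_q+\kappa^2\sqrt n+2\xi\|\tau\|_2 .
\]

The negative loss gradient on one example is $\sum_q\alpha_qy_q\nabla f_q$, with $\alpha_q\ge0$ and $\alpha=\sum_q\alpha_q\le2$. Let $R=\exp(\kappa^2\sqrt n)$. For cross-entropy with true class $q_*$ and softmax probabilities $p_q$,
\[
\sum_q\alpha_qy_qf_q=\sum_{q\ne q_*}p_q(f_{q_*}-f_q)\le\sum_{q\ne q_*}p_q\log\frac1{p_q}\le\alpha\log R+\frac KR .
\]
The last step uses $p\log(1/p)\le p\log R+1/R$. The same bound holds for the logistic loss, where $yf\le\log(1/\alpha)$.

Consider the iterate after $j\le R$ steps, and suppose that all earlier iterates satisfy $\|\tau\|_2\le\kappa\sqrt n$. Let $S$ be the sum over these steps of $\eta$ times the minibatch mean of $\alpha$. The triangle inequality gives $\|\tau\|_2\le BS$ for this iterate and all earlier ones. Taking the inner product of the update of $A$ with the matrix of rows $v_q$ gives $\|\tau\|_2\ge\gamma S/\sqrt K$. Expanding $\|\tau\|_2^2$ one step at a time, we obtain
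\[
\frac{\gamma^2S^2}K\le\|\tau\|_2^2\le2S\big(2\kappa^2\sqrt n+2\xi BS+B^2\big)+2K .
\]
By the choice of $\xi$, and because $\kappa^2\sqrt n\ge1$, this yields $S\le\Pi^C\kappa^2\sqrt n$. For large $C_0$ we get $\|\tau\|_2\le BS\le\kappa\sqrt n$, which closes the induction. A misclassified example has $\alpha\ge1/2$, so the error rates sum to at most $2S/\eta\le2\sqrt n/\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\paragraph{Step 1: Separating independent noise.}
Let $Z\in\R^{n\times N}$ have columns $z^{L-1}(x_j)$, for a Gaussian network, and put $\hat K=Z^\top Z$. We recall the standard concentration argument for this matrix \cite{daniely}. Given activations $z,z'$ in one layer, the inner product in the next is a mean of $n$ independent subexponential variables. Its expectation is $\|z\|_2\|z'\|_2\,\chi_1(\ip{z}{z'}/\|z\|_2\|z'\|_2)$. Since $|\chi_1'|\le1$, this is $C$-Lipschitz in the Gram entries when the norms lie in $[\frac12,2]$. By Bernstein's inequality and induction, with probability at least $0.99$,
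\[
\big|\hat K_{ij}-\Sigma^{L-1}(\ip{x_i}{x_j})\big|\le C^L\sqrt{\log(2N)/n}\le\frac{\nu}{2N}\qquad\text{for all } i,j.
\]
On this event $\hat K_{jj}\le2$ and $\hat K\succeq\varsigma^2I$, where $\varsigma=\sqrt{\nu/2}$.

Set $V=\varsigma\hat K^{-1}Z^\top$ on this event, and $V=0$ otherwise. Then $\|V\|_{\rm op}\le1$, so we can generate the last hidden layer as
\[
W^L=W^\circ+GV .
\]
Here $G\in\R^{n\times N}$ is standard Gaussian, and the rows of $W^\circ$ are independent $\mathcal N(0,I-V^\top V)$ vectors, independent of $G$. On the event above, the preactivation of neuron $i$ at $x_j$ is
\[
h_{ij}=h^\circ_{ij}+\varsigma G_{ij},\qquad h^\circ=W^\circ Z .
\]
Define $I_j=\{i:\ y_ja_i\ge1,\ |h^\circ_{ij}|\le\varsigma\}$. Given the lower layers, $h^\circ_{ij}$ is a centered Gaussian of variance at most $2$. So for each $j$, the neurons belong to $I_j$ independently, each with probability at least $c\sqrt\nu$.

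Let $\mathcal T$ be the event that the bound on $\hat K$ holds and that, for every $j$,
\[
|I_j|\ge c_1\sqrt\nu\,n,\qquad\|\theta\|_{x_j}\le3,\qquad|f(x_j;\theta)|\le c_2\nu\sqrt n .
\]
Here $c_1$ is a small absolute constant, and $c_2$ will be taken small in terms of $c_1$. Chernoff and Gaussian tail bounds, together with the lower bound on $n$, give $\Pr(\mathcal T)\ge3/4$.

\paragraph{Step 2: Two networks near $\mathcal S$.}
Let $\omega\sqrt n$ be the bound on $\|\tau\|$ in the theorem, and let $\mathcal S^+$ be the open $2\omega\sqrt n$-neighborhood of $\mathcal S$. With probability at least $1/4$, the event $\mathcal T$ holds and some permutation of $\theta$ lies in $\mathcal S^+$. Hence, for some fixed $\pi$, the event $\mathcal A=\mathcal T\cap\{\pi\theta\in\mathcal S^+\}$ has probability at least $\frac14(n!)^{-L}$. Replacing $\mathcal S$ by $\pi^{-1}\mathcal S$ does not affect the conclusion, so we take $\pi$ to be the identity.

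Form $G'$ by independently resampling the entries $G_{ij}$ with $i\in I_j$. Let $\theta'$ and $\mathcal A'$ be the resulting network and event. The sets $I_j$ do not depend on $G$. So the two copies are independent and identically distributed given everything that was not resampled. By Cauchy--Schwarz,
\begin{equation}\label{eq:both}
\Pr(\mathcal A\cap\mathcal A')\ge\Pr(\mathcal A)^2\ge e^{-3Ln\log n}.
\end{equation}

\paragraph{Step 3: The midpoint.}
Let $X_j$ count the neurons $i\in I_j$ with $G_{ij}\ge2$ and $G'_{ij}\le-2$. Given the sets $I_j$, the $X_j$ are independent binomial variables with a constant success probability. If all $|I_j|\ge c_1\sqrt\nu n$, each event $X_j<c\sqrt\nu n$ has probability at most $e^{-c\sqrt\nu n}$. The probability that at least $N/10$ of these events occur is then at most
\[
2^Ne^{-c\sqrt\nu nN/10}\le e^{-c'\sqrt\nu nN}.
\]
By the upper bound on $n$, this is smaller than the right side of \eqref{eq:both}. So there is an outcome in $\mathcal A\cap\mathcal A'$ with $X_j\ge c\sqrt\nu n$ for at least $90\%$ of the indices $j$.

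In this outcome, $\theta$ and $\theta'$ share their lower layers and their output weights, and $h_{ij}=h'_{ij}$ for $i\notin I_j$. Hence
\[
y_j\Big[f\big(x_j;\tfrac{\theta+\theta'}2\big)-\tfrac{f(x_j;\theta)+f(x_j;\theta')}2\Big]
=-\sqrt{\frac2n}\sum_{i\in I_j}y_ja_i\,\frac{|h_{ij}|+|h'_{ij}|-|h_{ij}+h'_{ij}|}4 .
\]
Every term of the sum is nonnegative. A neuron counted by $X_j$ has $h_{ij}\ge\varsigma$ and $h'_{ij}\le-\varsigma$, so its term is at least $\varsigma/2$. For $90\%$ of the examples, the right side is therefore at most $-c_3\nu\sqrt n$, where $c_3$ depends only on $c_1$.

Choose elements of $\mathcal S$ within $2\omega\sqrt n$ of $\theta$ and of $\theta'$. By \eqref{eq:lip}, their midpoint has margin at most $(-c_3\nu+c_2\nu+C^L\omega)\sqrt n$ on these examples. Take $c_2=c_3/4$, and take the constant $C$ in the statement large enough that the last term is at most $c_3\nu/4$. This proves the first claim.

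\paragraph{Step 4: Separated inputs.}
The function $\chi_1(u)-u/2$ has nonnegative Taylor coefficients, so $\Sigma^\ell\succeq\Sigma^{\ell-1}/2$ as kernel matrices. Since $\chi_1''(u)=1/(\pi\sqrt{1-u^2})$, the coefficient of $u^{2m}$ in $\Sigma^1=\chi_1$ is at least $cm^{-5/2}$. Take $m=\lceil\log(2N)/\delta^2\rceil$. For $i\ne j$,
\[
\ip{x_i}{x_j}^{2m}\le(1-\delta^2/2)^{2m}\le\frac1{2N}.
\]
By diagonal dominance, the matrix $(\ip{x_i}{x_j}^{2m})$ is at least $I/2$. Therefore $\nu\ge c\,2^{-L}m^{-5/2}$, which is the stated bound.

The same comparison gives $\Theta\succeq\nu I/(2(L+1))$ on these points. Interpolating the labels in the Hilbert space of $\Theta$ shows that every labeling has margin at least $\sqrt{\nu/(2(L+1)N)}$, as used in Sections~2 and~3.3. \qed

\end{document}
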